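\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,array,natbib}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{\bfseries A Second-Moment Proof of Logarithmic High-Probability Regret with Two-Point Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization in $\mathbb R^d$ when an adaptive adversary chooses $G$-Lipschitz, $\mu$-strongly convex losses and the learner sees two values of each loss. \citet{ye} proved that the two-point projected gradient method has regret
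\[
O\left(\frac{dG^2}{\mu}\bigl(\log T+\log(1/\delta)\bigr)\right),
\]
plus domain-dependent terms, against any fixed comparator with probability $1-\delta$. We give a short, self-contained proof of this theorem, for the same algorithm and parameters and with explicit constants. The proof pairs each gradient estimate with the iterate that follows it. The resulting increments are bounded at the right scale, so second moments of the estimator and one application of Markov's inequality suffice. No concentration of measure, Orlicz norm or union bound is needed. A brief additional argument gives the same rate against the best comparator in hindsight, for which Ye's bound is quadratic in $d$.
\end{abstract}

\section{Introduction}

In online convex optimization with two-point feedback, a learner and an adversary interact for $T$ rounds on a convex set $\cK\subset\mathbb R^d$. In round $t$ the learner holds a point $x_t$, and the adversary, who knows the past, picks a loss $\ell_t$. The learner then draws a random unit vector $u_t$ and is told only the values $\ell_t(x_t\pm\alpha u_t)$. Its regret against $x\in\cK$ is
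\[
R_T(x):=\sum_{t=1}^T\frac{\ell_t(x_t+\alpha u_t)+\ell_t(x_t-\alpha u_t)}{2}-\sum_{t=1}^T\ell_t(x).
\]
For strongly convex losses, \citet{adx} bounded the expected regret by $O(d^2\log T)$ and asked for a logarithmic bound with high probability. \citet[Theorem~1]{ye} obtained one for each fixed comparator, with leading term $O(d\log T)$.

Ye's proof controls two random sums separately. The first is a martingale, treated by a Freedman-type inequality. The second is the energy $\sum_t\|g_t\|^2/(\mu t)$ of the gradient estimates $g_t$. Its early terms can be of order $d^2G^2/\mu$, a factor $d$ above the target, so one must show that such values are exponentially rare. This takes concentration on the sphere, conditional sub-Gaussian and sub-exponential norms, and a weighted Bernstein inequality. We show that no tail bound on the energy is needed.

\paragraph{Our contributions.}
\begin{enumerate}
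\item We prove Ye's theorem in full from one inequality for a single round (Lemma~\ref{lem:step}). Of the estimator we use only the mean, second moments and the trivial bound $\|g_t\|\le dG$. These facts are also proved here, by calculus.
\item As a by-product, the same lemmas give regret $O(d\log T)$ against the realized hindsight minimizer. The covering argument of \citet[Corollary~2]{ye} gives $O(d^2\log T)$.
\end{enumerate}

\paragraph{Proof overview.}
A set that carries a $G$-Lipschitz, $\mu$-strongly convex function has diameter at most $2G/\mu$. However large $g_t$ is, the projected iterate stays in this set. We therefore write the descent inequality in terms of $\ip{g_t}{x_{t+1}-z}$, where $z$ is the comparator. In this form it has no energy term, and each summand is at most $2dG^2/\mu$ in absolute value. After scaling by $\mu/(4dG^2)$, the summands lie in $[-\frac12,\frac12]$, where the exponential function is $2$-Lipschitz. We replace $x_{t+1}$ by $x_t$ only \emph{after} exponentiating. The error, a multiple of $\|g_t\|^2/t$, then sits outside the exponential, and only its mean matters.

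\paragraph{Related work.}
The algorithm is due to \citet{adx}. It builds on the divergence-theorem identity used by \citet{fkm} and the telescoping argument of \citet{hak}. From \citet{ye} we keep the directional moment bound in Lemma~\ref{lem:g}(a) and the idea of spending half the curvature on the conditional variance; \citet{kt} also use strong convexity to control a variance. Bounding an exponential moment by a quadratic is the usual device behind Freedman-type inequalities, as in \citet{bey}.

The projection inequality we use is standard. The closest use of it that we know is by \citet{liu}, who combines it with a bounded diameter to obtain expected regret bounds under heavy-tailed noise. The fact that strong convexity limits distances to $O(G/\mu)$ appears, for example, in \citet{rss}.

The bound $\E\|g_t\|^2=O(dG^2)$ is due to \citet{shamir}, who derived it from concentration of measure. We prove it directly by a spherical version of the Maurey--Pisier rotation argument \citep{pisier}. For convex stochastic losses, \citet{janz} obtain high-probability two-point bounds by controlling all moments of the estimator. The auxiliary sequence in our hindsight bound adapts a device of \citet{njls}.

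\section{Notation and Preliminaries}

\subsection{Notation}

Norms are Euclidean, $\cB$ is the closed unit ball, $\Sph$ is its boundary, and $\Pi_{\cX}$ is the projection onto $\cX$. The set $\cK$ is compact and convex, with $r\cB\subseteq\cK\subseteq D\cB$ for some $r,D>0$. The following assumptions and parameters are those of \citet{ye}, and they are in force throughout.

\begin{assumption}[Losses]\label{ass:loss}
Every $\ell_t:\cK\to\mathbb R$ is $G$-Lipschitz and $\mu$-strongly convex, with $\mu>0$. The latter means that $\ell_t$ is convex and
\[
\ell_t(q)\ge\ell_t(p)+\ip{s}{q-p}+\frac\mu2\|q-p\|^2
\qquad\text{for all }p,q\in\cK,\ s\in\partial\ell_t(p),
\]
or equivalently that $\ell_t-\frac\mu2\|\cdot\|^2$ is convex.
\end{assumption}

\begin{assumption}[Non-anticipating adversary]\label{ass:adv}
Let $\cF_{t-1}$ be the history up to the moment just before $u_t$ is drawn. Both $x_t$ and $\ell_t$ are $\cF_{t-1}$-measurable, while $u_t$ is uniform on $\Sph$ and independent of $\cF_{t-1}$.
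\end{assumption}

Write $\E_t=\E[\,\cdot\mid\cF_{t-1}]$. For a horizon $T\ge2$ with $2\log(eT)/T\le r$, put
\begin{equation}\label{eq:par}
\eta_t=\frac{2}{\mu t},\qquad
\alpha=\frac{\log(eT)}{T},\qquad
\xi=\frac{2\alpha}{r}\le1,\qquad
\cX=(1-\xi)\cK .
\end{equation}

\begin{lemma}[Size of the domain]\label{lem:dom}
We have $\cX+2\alpha\cB\subseteq\cK$, $G>0$, and $\operatorname{diam}\cX\le 2G/\mu$.
\end{lemma}
\begin{proof}
By convexity, $\cX+2\alpha\cB=(1-\xi)\cK+\xi r\cB\subseteq\cK$, so $\cX$ lies in the interior of $\cK$. At any interior points $p\ne q$ of $\cK$, the loss $\ell_1$ has subgradients $s_p,s_q$ of norm at most $G$. Adding the two strong convexity inequalities gives $0<\mu\|p-q\|^2\le\ip{s_p-s_q}{p-q}\le2G\|p-q\|$.
\end{proof}

\subsection{Preliminaries}

Algorithm~\ref{alg} runs projected gradient descent on $\cX$ with the estimator
\begin{equation}\label{eq:g}
g_t=\frac{d}{2\alpha}\bigl(\ell_t(x_t+\alpha u_t)-\ell_t(x_t-\alpha u_t)\bigr)u_t .
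\end{equation}
Its queries lie in $\cK$ by Lemma~\ref{lem:dom}. Set $\bar g_t=\E_t g_t$.

\begin{algorithm}[ht]
\caption{Two-point projected gradient method \citep{adx}}\label{alg}
\begin{algorithmic}[1]
\STATE $x_1\leftarrow0$
\FOR{$t=1,\dots,T$}
\STATE Once $\ell_t$ is chosen, draw $u_t$ and query $\ell_t$ at $x_t\pm\alpha u_t$.
\STATE $x_{t+1}\leftarrow\Pi_{\cX}(x_t-\eta_tg_t)$, with $g_t$ given by Eq.~\eqref{eq:g}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We need the following known properties of $g_t$. Appendix~\ref{app:g} proves them from scratch.

\begin{lemma}[First and second moments]\label{lem:g}
For all $y\in\mathbb R^d$ and $z\in\cX$:
\begin{enumerate}
\item[(a)] $\|g_t\|\le dG$ and $\E_t\ip{g_t}{y}^2\le dG^2\|y\|^2$;
\item[(b)] $\E_t\|g_t\|^2\le5dG^2$;
\item[(c)] $\|\bar g_t\|\le G$ and $\ell_t(x_t)-\ell_t(z)\le\ip{\bar g_t}{x_t-z}-\frac\mu2\|x_t-z\|^2+G\alpha$.
\end{enumerate}
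The vectors $y$ and $z$ may be random, provided that $y$ is $\cF_{t-1}$-measurable.
\end{lemma}

\section{Main Results}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:loss} and~\ref{ass:adv}, run Algorithm~\ref{alg} with the parameters in Eq.~\eqref{eq:par}. Let $x\in\cK$ be fixed in advance, that is, deterministic or $\cF_0$-measurable, and let $0<\delta<1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R_T(x)\le\frac{dG^2}{\mu}\left(20\log(eT)+4\log\frac1\delta\right)+G\log(eT)\left(2+\frac{2D}{r}\right).
\end{equation}
\end{theorem}

The bound in \citet[Theorem~1]{ye} is
\[
C_{\rm abs}\frac{dG^2}{\mu}\left(\log(eT)+\log\frac e\delta\right)+4(d+1)GD\log\frac e\delta+G\log(eT)\left(3+\frac{2D}{r}\right)
\]
for an unspecified absolute constant. Eq.~\eqref{eq:main} implies it with $C_{\rm abs}=20$. The table compares what the two proofs require.

\begin{center}\small
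\begin{tabular}{>{\raggedright\arraybackslash}p{0.2\linewidth}>{\raggedright\arraybackslash}p{0.37\linewidth}>{\raggedright\arraybackslash}p{0.32\linewidth}}
\hline
Step & \citet{ye} & This paper\\
\hline
Geometry of the sphere & concentration of Lipschitz functions (cited) & Cauchy--Schwarz on a half circle\\
Control of $\|g_t\|^2$ & exponential moments, through Orlicz norms & its mean\\
Summing over rounds & a Freedman-type bound, a weighted Bernstein bound, and union bounds & one application of Markov's inequality\\
\hline
\end{tabular}
\end{center}

With larger constants, a single event serves all comparators. This consequence of our lemmas is proved in Appendix~\ref{app:cor} and is not used for Theorem~\ref{thm:main}.

\begin{corollary}[Realized regret without covering]\label{cor}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\max_{x\in\cK}R_T(x)\le\frac{dG^2}{\mu}\left(56\log(eT)+8\log\frac2\delta\right)+G\log(eT)\left(2+\frac{2D}{r}\right).
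\]
\end{corollary}

\subsection{Detailed Proofs}

We begin with the deterministic descent inequality, evaluated at the next iterate.

\begin{lemma}\label{lem:tel}
Let $y_1\in\cX$ and $y_{t+1}=\Pi_{\cX}(y_t-\eta_th_t)$ for arbitrary vectors $h_t$. Then, for every $z\in\cX$,
\[
\sum_{t=1}^T\ip{h_t}{y_{t+1}-z}\le\frac\mu4\sum_{t=1}^T\|y_t-z\|^2 .
\]
\end{lemma}
\begin{proof}
Put $\rho_t=\|y_t-z\|^2$. The projection satisfies $\ip{y_t-\eta_th_t-y_{t+1}}{z-y_{t+1}}\le0$. Hence
\[
\ip{h_t}{y_{t+1}-z}
\le\frac{\ip{y_t-y_{t+1}}{y_{t+1}-z}}{\eta_t}
=\frac{\rho_t-\rho_{t+1}-\|y_t-y_{t+1}\|^2}{2\eta_t}
\le\frac{\mu t}{4}(\rho_t-\rho_{t+1}).
\]
Now sum, using $\sum_{t=1}^Tt(\rho_t-\rho_{t+1})=\sum_{t=1}^T\rho_t-T\rho_{T+1}$.
\end{proof}

Lemma~\ref{lem:tel} uses half of the curvature term in Lemma~\ref{lem:g}(c). What remains of the regret in round $t$, apart from the cost of exploration, is
\begin{equation}\label{eq:W}
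W_t(z):=\ip{\bar g_t}{x_t-z}-\ip{g_t}{x_{t+1}-z}-\frac\mu4\|x_t-z\|^2 .
\end{equation}
The next lemma is the main step.

\begin{lemma}\label{lem:step}
Let $\lambda=\mu/(4dG^2)$. If $z\in\cX$ is $\cF_{t-1}$-measurable, then $\E_t\,e^{\lambda W_t(z)}\le e^{5/t}$.
\end{lemma}
\begin{proof}
Set
\[
a=\lambda\ip{g_t}{z-x_t},\qquad
b=\lambda\ip{g_t}{z-x_{t+1}},\qquad
m=\E_ta+\frac{\lambda\mu}{4}\|x_t-z\|^2 .
\]
Then $\lambda W_t(z)=b-m$, and $m$ is $\cF_{t-1}$-measurable. The points $z,x_t,x_{t+1}$ lie in $\cX$, so Lemmas~\ref{lem:dom} and~\ref{lem:g}(a) give
\[
|a|,\,|b|\le\lambda\cdot dG\cdot\frac{2G}{\mu}=\frac12 .
\]
Projection is nonexpansive, so $\|x_{t+1}-x_t\|\le\eta_t\|g_t\|$, and therefore
\[
|b-a|\le\lambda\eta_t\|g_t\|^2=\frac{\|g_t\|^2}{2dG^2t}.
\]
On $[-\frac12,\frac12]$ the exponential function is $2$-Lipschitz and $e^a\le1+a+a^2$. Thus
\[
e^b\le e^a+2|b-a|\le1+a+a^2+\frac{\|g_t\|^2}{dG^2t}.
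\]
By Lemma~\ref{lem:g}(a), $\E_ta^2\le\lambda^2dG^2\|x_t-z\|^2=\frac{\lambda\mu}{4}\|x_t-z\|^2$. By Lemma~\ref{lem:g}(b), the last term has conditional mean at most $5/t$. Hence $\E_te^b\le1+m+5/t\le e^{m+5/t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z=(1-\xi)x\in\cX$. The Lipschitz property gives $\ell_t(x_t\pm\alpha u_t)\le\ell_t(x_t)+G\alpha$ and $\ell_t(z)\le\ell_t(x)+G\xi D$. Apply Lemma~\ref{lem:g}(c), and then Lemma~\ref{lem:tel} with $(y_t,h_t)=(x_t,g_t)$:
\begin{align}
R_T(x)&\le\sum_{t=1}^T\Bigl(\ip{\bar g_t}{x_t-z}-\frac\mu2\|x_t-z\|^2\Bigr)+TG(2\alpha+\xi D)\notag\\
&\le\sum_{t=1}^TW_t(z)+G\log(eT)\left(2+\frac{2D}{r}\right).\label{eq:path}
\end{align}
Each $W_t(z)$ is bounded and $\cF_t$-measurable. Conditioning successively and using Lemma~\ref{lem:step},
\[
\E\exp\Bigl(\lambda\sum_{t=1}^TW_t(z)\Bigr)\le\exp\Bigl(\sum_{t=1}^T\frac5t\Bigr)\le(eT)^5 .
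\]
By Markov's inequality, $\lambda\sum_tW_t(z)\le5\log(eT)+\log(1/\delta)$ with probability at least $1-\delta$. Since $1/\lambda=4dG^2/\mu$, Eq.~\eqref{eq:main} follows.
\end{proof}

\section{Conclusion}

The $O(d\log T)$ high-probability regret of the two-point method does not depend on the sub-Gaussian tails of its estimator. Strong convexity makes the domain small, and the projection then limits the effect of any one estimate to $O(dG^2/\mu)$. At that scale second moments give exponential concentration, both for a fixed comparator and for the best comparator in hindsight.

\appendix

\section{Proofs Related to \texorpdfstring{$g_t$}{the Estimator}}\label{app:g}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
Condition on $\cF_{t-1}$ and drop the index $t$. The loss $\ell$ and the iterate $x\in\cX$ are now fixed, and $u$ is uniform on $\Sph$.

\emph{Part (a).} By the Lipschitz property, $g=\kappa u$ with $|\kappa|\le dG$. By symmetry, $\E\ip uy^2=\|y\|^2/d$. Both claims follow.

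For (b) and (c) we may assume that $\ell$ is smooth near $\cX+\alpha\cB$. Indeed, convolve $\ell$ with a smooth probability density supported in $\varepsilon\cB$, where $\varepsilon<\alpha$. By Lemma~\ref{lem:dom}, the result is defined and smooth on a convex neighborhood of $\cX+\alpha\cB$. As an average of translates of $\ell$, it is $G$-Lipschitz and $\mu$-strongly convex. The convolution changes $\ell$ by at most $G\varepsilon$ and $g$ by at most $dG\varepsilon/\alpha$, so (b) and (c) pass to the limit $\varepsilon\to0$.

\emph{Part (b).} For $d=1$ use (a). For $d\ge2$, realize $u$ as the first column of a uniformly random orthogonal matrix, and let $w$ be the second column. Define
\[
u_\theta=u\cos\theta+w\sin\theta,\qquad w_\theta=-u\sin\theta+w\cos\theta .
\]
As $\theta$ runs over $[0,\pi]$, the point $u_\theta$ moves from $u$ to $-u$ with velocity $w_\theta$. The fundamental theorem of calculus and the Cauchy--Schwarz inequality give
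\[
\bigl(\ell(x+\alpha u)-\ell(x-\alpha u)\bigr)^2\le\pi\alpha^2\int_0^\pi\ip{\nabla\ell(x+\alpha u_\theta)}{w_\theta}^2\,d\theta .
\]
The law of the matrix is invariant under right multiplication by a rotation, so $(u_\theta,w_\theta)$ has the law of $(u,w)$. Given $u$, the vector $w$ is uniform on the unit sphere of the $(d-1)$-dimensional space $u^\perp$. The integrand therefore has mean at most $G^2/(d-1)$, and
\[
\E\|g\|^2\le\frac{d^2}{4\alpha^2}\cdot\frac{\pi^2\alpha^2G^2}{d-1}\le\frac{\pi^2}{2}\,dG^2\le5dG^2 .
\]

\emph{Part (c).} Let $v$ be uniform in $\cB$. The area of $\Sph$ is $d$ times the volume of $\cB$, so the symmetry $u\mapsto-u$ and the divergence theorem give
\[
\bar g=\frac d\alpha\,\E[\ell(x+\alpha u)u]=\E\,\nabla\ell(x+\alpha v).
\]
In particular $\|\bar g\|\le G$. By strong convexity, for every $z\in\cX$,
\[
\ell(x+\alpha v)-\ell(z+\alpha v)\le\ip{\nabla\ell(x+\alpha v)}{x-z}-\frac\mu2\|x-z\|^2 .
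\]
Average over $v$. The claim follows because $\E\,\ell(x+\alpha v)\ge\ell(x)$ by Jensen's inequality and $\ell(z+\alpha v)\le\ell(z)+G\alpha$.
\end{proof}

\section{Proofs Related to the Hindsight Comparator}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor}]
Eq.~\eqref{eq:path} holds pathwise for all $x\in\cK$ at once, so it is enough to bound $\max_{z\in\cX}\sum_tW_t(z)$. For the analysis only, run gradient ascent on the functions $W_t$:
\[
z_1=0,\qquad
h_t=-\nabla W_t(z_t)=\bar g_t-g_t+\frac\mu2(z_t-x_t),\qquad
z_{t+1}=\Pi_{\cX}(z_t-\eta_th_t).
\]
Each $z_t$ is $\cF_{t-1}$-measurable. Expanding the quadratic in Eq.~\eqref{eq:W} around $z_t$ gives
\[
W_t(z)=W_t(z_t)+\ip{h_t}{z_t-z}-\frac\mu4\|z_t-z\|^2 .
\]
By Lemma~\ref{lem:tel} with $y_t=z_t$,
\begin{equation}\label{eq:aux}
\max_{z\in\cX}\sum_{t=1}^TW_t(z)\le\sum_{t=1}^TW_t(z_t)+\sum_{t=1}^TS_t,
\qquad S_t:=\|h_t\|\,\|z_t-z_{t+1}\| .
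\end{equation}
Lemmas~\ref{lem:dom} and~\ref{lem:g} give $\|h_t\|\le G+dG+G\le3dG$, and hence $0\le\lambda S_t\le\frac32$. They also give
\[
\E_t\|h_t\|^2=\E_t\|g_t-\bar g_t\|^2+\frac{\mu^2}{4}\|z_t-x_t\|^2\le5dG^2+G^2\le6dG^2 .
\]
Since $S_t\le\eta_t\|h_t\|^2$ and $e^s\le1+3s$ on $[0,\frac32]$,
\[
\E_te^{\lambda S_t}\le1+18\lambda\eta_tdG^2=1+\frac9t\le e^{9/t}.
\]
Lemma~\ref{lem:step} gives $\E_te^{\lambda W_t(z_t)}\le e^{5/t}$. As in the proof of Theorem~\ref{thm:main}, apply Markov's inequality to each of the two sums, with failure probability $\delta/2$. With probability at least $1-\delta$, the right side of Eq.~\eqref{eq:aux} is then at most $\lambda^{-1}\bigl(14\log(eT)+2\log(2/\delta)\bigr)$, which proves the claim.
\end{proof}

\end{document}
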